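# Comparative Synthesis Converges Linearly for Any Number of Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In comparative synthesis, a learner searches for a design that ranks near the top of a teacher's hidden preference by asking her to compare concrete designs. Wang, Li, Jiang, Qiu and Rao proved that $n$ queries give median quality $1-O(1/n)$. They obtained linear (that is, geometric) convergence for convex problems with concave preferences and two metrics. This paper removes the restriction to two metrics.

First, for every convex problem with $d$ bounded metrics and a concave teacher, we obtain median quality $1-O(\exp(-n/2^{O(d^2)}))$. Second, when convex combinations of metric vectors can be attained exactly, as in linear programs, we obtain $1-O(\exp(-\Omega(n/(d\log^3 d))))$. Third, we show that exponential dependence on $d$ is unavoidable in the first setting, and that the second rate is optimal up to the factor $\log^3 d$. The bounds hold for every distribution of solutions. They need neither smoothness nor a template for the objective.

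## 1 Introduction

A network architect can often choose between two designs without being able to write down her objective. Wang et al. [1] formalize this situation as *comparative synthesis*. The *quality* of a design is the fraction of feasible designs that it matches or beats.

Their voting-guided learner has median quality at least $2^{-1/(n+1)}$ after $n$ queries, so its guarantee reaches $1-\varepsilon$ after $\Theta(1/\varepsilon)$ queries. Their main convergence theorem lowers this to $O(\log(1/\varepsilon))$ for convex problems with concave preferences and **two** metrics. That theorem does not cover their case studies on traffic classes and on failures, which have more metrics.

Our contributions are the following.

- **Linear convergence in every dimension (§4).** For convex problems with $d$ bounded metrics, $2^{O(d^2)}\log(1/\varepsilon)$ queries suffice (Theorem 4.7). Convexity has the weak meaning used in [1]: some solution *dominates* each mixture of solutions.
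- **A near-optimal rate under exact convexity (§5).** If mixtures can be attained exactly, $O(d\log^3 d\,\log(1/\varepsilon))$ queries suffice (Theorem 5.4).
- **Lower bounds for all learners (§4.4, §5.3).** The first setting can require $2^{\Omega(d)}$ queries with $\log(1/\varepsilon)=O(d)$. The second can require $\Omega(d\log(1/\varepsilon))$ queries.

**Scope.** As in the convergence analysis of [1], the teacher is perfect and only queries are counted. We assume exact real arithmetic. The computation between queries in §4 terminates, but we do not bound its running time.

## 2 Motivation

**Why two metrics are special.** A two-metric Pareto frontier is linearly ordered, and a concave preference is unimodal along it. Comparing two neighbors in the middle discards half of the candidates. With more metrics there is no such order, and a comparison need not say anything about any third candidate.

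**Accuracy does not imply quality.** Comparison-based optimization usually bounds an objective gap or a distance to the optimum. Quality is a rank. Almost all solutions may lie within a tiny distance of the optimum, or be spread over many scales, so a small error is compatible with quality near zero.

**Domination hides information.** A learner might probe the teacher along chosen directions around a point. In a convex problem, however, a request for a mixture may return a solution that is better in unpredictable ways. The teacher's approval of that solution says nothing about the requested point. Theorems 4.8 and 5.4 show that this obstacle has an exponential price.

## 3 Concave Comparative Synthesis, Formally

**Roadmap.** We fix the model in §3.1, reduce it to a finite problem in §3.2, and record a normalization lemma in §3.3.

### 3.1 Problems, Teachers and Quality

We identify a solution with its metric vector, and write $A\subseteq\mathbb R^d$ for the set of these vectors. The teacher holds a Borel total preorder $\lesssim$ on $\mathbb R^d$, with strict part $\prec$. Between vectors, $\le$ is the coordinatewise order.

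A **Compare** query returns the order of two solutions. A **Propose** query compares a solution with the running best and keeps the better one. The output is the final running best.

Let $\mu$ be a distribution on $A$ that the learner can sample, and put
$$\mathrm{Quality}(a)=\mu\{z:z\lesssim a\}.$$
In [1], $\mu$ is the law of the metrics of a uniformly random solution. Our upper bounds allow any $\mu$.

Our lower bounds use uniform distributions on finite subsets of $A$. These also fit [1]: give each point of the subset a unit cube of program parameters, and realize the rest of $A$ on a null set of parameters.

**Definition 3.1 (Convexity).** A problem is *convex* if, given solutions $a,a'$ and $t\in[0,1]$, one can effectively find a solution $a''\ge ta+(1-t)a'$. It is *exactly convex* if one can always achieve equality. We write $\mathrm{Mix}(a,a')$ for the result with $t=1/2$.

Any linear program with linear metrics is exactly convex. This includes the multi-commodity flow example of [1].

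**Definition 3.2 (Concave teacher).** A teacher is *concave* if:

1. $u\le v$ implies $u\lesssim v$;
2. for $0<t\le1$, $u\gtrsim v$ implies $tu+(1-t)v\gtrsim v$, and $u\succ v$ implies $tu+(1-t)v\succ v$.

Every nondecreasing concave target function defines such a teacher. The definition of concavity in [1] is printed with a maximum, which read literally allows only constant functions. The sortability proof there uses a minimum, monotonicity and strictness. Definition 3.2 makes these explicit.

For a concave teacher, the sets $\{z:z\gtrsim w\}$ are convex, and
$$z\succ w,\quad z'\gtrsim w,\quad 0<t\le1\quad\Longrightarrow\quad tz+(1-t)z'\succ w. \tag{1}$$
Indeed, the mixture is $\gtrsim z$ if $z'\gtrsim z$, and it is $\succ z'$ otherwise.

### 3.2 From Quality to Finite Pools

A *pool* is a list $z_1,\dots,z_N$ of solutions, counted with multiplicity. The learner *settles* the pool if its running best is at least as good as every member. The running best need not belong to the pool.

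**Lemma 3.3.** If $z^*$ is a best member of a pool of $N$ independent samples from $\mu$, then $\mathbb E[1-\mathrm{Quality}(z^*)]\le1/(N+1)$.

*Proof.* The expectation is the probability that one further sample strictly beats all the others. At most one of the $N+1$ exchangeable samples can do so. ∎

### 3.3 Isotropic Position

The next lemma is a version, for lists of vectors, of the radial isotropy theorem of Barthe and Forster [2, 3]; see also [5].

**Lemma 3.4.** Let $S_1,\dots,S_R$ be finite lists in $\mathbb R^m$, each containing a nonzero vector, with positive weights summing to one. There is a subspace $L$ of dimension $k\ge1$ such that the lists contained in $L$ have total weight at least $k/m$. Moreover, if $\nu$ denotes their conditional weights, $L$ has an inner product for which
$$\sum_r\nu_r\frac{\sum_{y\in S_r}g(y)^2}{\sum_{y\in S_r}\|y\|^2}=\frac{\|g\|^2}{k}$$
for every linear functional $g$ on $L$.

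*Proof.* Choose a nonzero $L$ of least dimension whose weight is at least $\dim L/m$. Every subspace of $L$ of dimension $j$, with $0<j<k$, then has $\nu$-weight less than $j/k$. On positive definite forms of determinant one on $L$, consider
$$F(B)=\sum_r\nu_r\ln\sum_{y\in S_r}y^{\mathsf T}By.$$

Take a sequence of such forms leaving every compact set, with eigenvalues $e^{a_1}\le\dots\le e^{a_k}$. Then $\sum a_j=0$ and $a_k-a_1\to\infty$. Pass to a subsequence on which the orthonormal eigenbases converge, and let $L_j$ be the span of the first $j$ limit vectors. A list contained in $L_j$ but not in $L_{j-1}$ has logarithmic term at least $a_j-O(1)$. Summation by parts gives
$$F(B)\ge\sum_{j<k}\big(j/k-\nu(L_j)\big)(a_{j+1}-a_j)-O(1)\longrightarrow\infty.$$

Thus $F$ has a minimizer. In coordinates where the minimizer is the identity, the Lagrange condition says that
$$\sum_r\nu_r\frac{\sum_{y\in S_r}yy^{\mathsf T}}{\sum_{y\in S_r}\|y\|^2}$$
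is a multiple of the identity. Its trace is one. ∎

## 4 Gate-Guided Learning Algorithm

In this section the problem is convex and $A$ is bounded. We replace the two middle candidates of the two-metric argument by a bounded number of solutions. Whichever one the teacher likes least, a fixed fraction of the pool can be discarded.

### 4.1 Gates

**Definition 4.1 (Guarding).** Let $W$ be a finite nonempty list of solutions, called *gates*. A gate $w\in W$ *guards* $z$ if
$$z-w\le\sum_{w'\in W}b_{w'}(w-w')\qquad\text{for some }b_{w'}\ge0.$$

The following is the cone elimination rule of Korhonen, Wallenius and Zionts [6].

**Lemma 4.2.** If $w$ is a least preferred gate and guards $z$, then $z\lesssim w$.

*Proof.* The definition says that $w\ge(z+\sum b_{w'}w')/(1+\sum b_{w'})$. If $z\succ w$, then (1) and monotonicity give $w\succ w$. ∎

**Example 4.3.** Let $d=2$, and sort a pool of distinct Pareto optimal solutions by the first metric. If the two middle members are the gates, each guards its own half. This is the halving argument of [1]. For such pools it gives better constants than the general construction below.

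Fix the constants
$$H=2d+1,\qquad \alpha=\frac1{16H^4},\qquad \kappa=2^{-d}\alpha,\qquad Q=(73H^2)^{2d},\qquad \beta=\frac{\kappa^d\alpha}{Q}.$$
A *descendant* is a solution obtained from pool members by zero or more calls to Mix. A *gate system* is a nonempty list of at most $Q$ descendants, each of which guards at least a $\beta$ fraction of the pool.

### 4.2 Existence of Gate Systems

Call a pool *spread* if its affine hull has dimension $p\ge1$ and every proper affine subspace of that hull contains at most $\kappa N$ members. Until Theorem 4.6, assume that the pool is spread. Parametrize its affine hull by an affine bijection $\iota$ defined on $\mathbb R^p$, and write $z_i=\iota(v_i)$.

**Recording the surplus.** We lift each descendant, together with its derivation, to a pair $(v,s)$ such that its metric vector is $\iota(v)+s$. Pool members lift to $\hat z_i=(v_i,0)$. For a call to Mix, we average the $v$-parts of the arguments. The new *surplus* $s$ is then at least the average of their surpluses. In particular, $s\ge0$.

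Delete the surplus coordinates that vanish for all descendants. Let $q\le d$ coordinates remain, and put $m=p+q\le H-1$. Define
$$P=\{0\}\times\mathbb R^q_{\ge0},\qquad y\sqsubseteq y'\iff y'-y\in P.$$
Let $D\subset\mathbb R^m$ be the bounded set of lifted descendants, and let
$$K=\{(v,s):s\ge0,\ (v,s)\sqsubseteq y\text{ for some }y\in\overline D\}.$$

The set $K$ is compact. By Mix and the compactness of $\overline D$, it is closed under midpoints, so it is convex. It contains every $\hat z_i$. For each surplus coordinate, it also contains a point whose surplus is positive in that coordinate alone. Hence $K$ has nonempty interior, and its interior points have strictly positive surplus.

For $y\in K$, let $\phi(y)$ maximize $\Psi(v,s)=\sum_j\sqrt{s_j}$ over $\{y'\in K:y'\sqsupseteq y\}$. The maximizer is unique by strict concavity in $s$. It is $\sqsubseteq$-maximal in $K$, so it lies in $\overline D$.

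The map $\phi$ is continuous on the interior of $K$. To see this, note that the optimal value $\Psi(\phi(y))$ is concave in $y$, and therefore continuous on the interior. If $y_\ell\to y$ there, every limit point of $\phi(y_\ell)$ is feasible and optimal for $y$, so it equals $\phi(y)$.

We first find a place at which many attainable directions balance.

**Lemma 4.4.** There exist:

- disjoint nonempty index sets $I_1,\dots,I_R$, each of size at most $H$, with $R\ge N/H^2$;
- a point $v_*\in\mathbb R^p$, and numbers $\lambda_i>0$ and vectors $\tau_i\in\mathbb R^m$ for $i\in\bigcup_r I_r$;
- points $x_\ell\in K$, linear bijections $\Lambda_\ell$ with $\Lambda_\ell P=P$, and integers $k_\ell\to\infty$,

such that the following hold for these indices, with $\zeta_i=(v_i-v_*,-\mathbf1)$.

(a) $\Lambda_\ell(\hat z_i-x_\ell)\to\zeta_i$.

(b) $\zeta_i\sqsubseteq\tau_i$, and $\sum_{i\in I_r}\lambda_i\tau_i\sqsubseteq0$ for every $r$.

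(c) For every $i$ and every integer $j\ge0$, there are $w_\ell\in D$ with $2^{k_\ell}\Lambda_\ell(w_\ell-x_\ell)\to2^{-j}\tau_i$.

*Proof.* Fix an interior point $o$ of $K$. For $\ell\ge2$, put $T=\ell^2$ and $\eta=4^{-T}$. We suppress the subscript $\ell$ where possible.

*A fixed point.* For $c\in K$, define
$$x=(1-\eta)c+\eta o,\qquad y_i^0=\hat z_i,\qquad y_i^{k+1}=\phi\big((y_i^k+x)/2\big).$$
All arguments of $\phi$ are interior points, so each $y_i^T$ depends continuously on $c$. Let
$$\Gamma(c)=\bigcap_{|I|>mN/(m+1)}\operatorname{conv}\{y_i^T:i\in I\}.$$
Any $m+1$ of these index sets share an index. By Helly's theorem, $\Gamma(c)$ is a nonempty compact convex subset of $K$. The graph of $\Gamma$ is closed, so Kakutani's theorem gives $c\in\Gamma(c)$. Fix this $c$.

As long as fewer than $N/(m+1)$ indices have been used, Carathéodory's theorem expresses $c$ as a convex combination of at most $m+1$ unused points $y_i^T$. We thus obtain $R=\lceil N/(m+1)^2\rceil$ disjoint sets $I_r$, with convex weights such that $c=\sum_{i\in I_r}\lambda_iy_i^T$.

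*Rescaling.* Let $\Lambda$ fix the $v$-coordinates and divide each surplus coordinate by the corresponding coordinate of $x$. Put $\tau_i^k=2^k\Lambda(y_i^k-x)$. By construction,
$$(v_i-v(x),-\mathbf1)=\tau_i^0\sqsubseteq\tau_i^1\sqsubseteq\dots\sqsubseteq\tau_i^T.$$
For $k\le T$, it follows that
$$\sum_{i\in I_r}\lambda_i\tau_i^k\sqsubseteq2^T\Lambda(c-x). \tag{2}$$
Since $c-x=\eta(c-o)$, the $v$-part of the right side tends to zero as $\ell\to\infty$. Also $s(c)-s(x)\le\eta s(c)\le2\eta s(x)$, so its surplus coordinates are at most $2^{1-T}$.

*A stable range of scales.* Let $\Theta(k)$ be the sum of the arctangents of all surplus coordinates of all the $\tau_i^k$. Each summand is nondecreasing in $k$, and $\Theta$ increases by at most $\pi Nq$ in total. Some $k_\ell\in\{\ell,2\ell,\dots,(\ell-1)\ell\}$ therefore satisfies
$$\Theta(k_\ell+\ell)-\Theta(k_\ell)\le\pi Nq/(\ell-1). \tag{3}$$

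*The limit.* Pass to a subsequence on which the sets $I_r$ are constant, the weights converge, $v(x_\ell)\to v_*$, and $\tau_i^{k_\ell}\to\tau_i\in\mathbb R^p\times[-1,\infty]^q$. This gives (a).

Remove from each $I_r$ the indices whose weights tend to zero. Their contributions to (2) have $v$-part tending to zero, and surplus coordinates with nonnegative lower limit. Hence (2) shows that each remaining $\tau_i$ is finite and that (b) holds.

By (3), $\tau_i^{k_\ell+j}\to\tau_i$ for each fixed $j$. Finally, $y_i^{k_\ell+j}\in\overline D$, so sufficiently close points of $D$ satisfy (c). ∎

Next we select boundedly many of these directions. Let $G=\mathbb R^p\times\mathbb R^q_{\ge0}$ be the dual cone of $P$.

**Lemma 4.5.** There is a nonempty list $\Omega$ of at most $Q$ vectors of the form $2^{-j}\tau_i$, with integer $j\ge0$, and there are index sets $J_\omega\subseteq\bigcup_rI_r$ of size at least $\alpha N/Q$ for $\omega\in\Omega$, with the following property. If $g\in G\setminus\{0\}$ and $\omega$ minimizes $\langle g,\cdot\rangle$ on $\Omega$, then $\langle g,\zeta_i\rangle<0$ for all $i\in J_\omega$.

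*Proof.* Let $S_r$ consist of the vectors $\lambda_i\tau_i$ for $i\in I_r$, together with
$$e_r=-\sum_{i\in I_r}\lambda_i\tau_i\in P.$$
Each list sums to zero. If a list is entirely zero, its indices satisfy $v_i=v_*$. There are at most $\kappa N\le R/2$ such lists, and we discard them.

Apply Lemma 3.4, with equal weights, to the rest. Keep the $R'\ge N/(2H^3)$ lists contained in the resulting subspace $L$, and consider only their indices from now on. Rescale each list so that its squared norms sum to one. The vector belonging to $i$ is now $\sigma_i\tau_i$ for some $\sigma_i>0$. Put
$$\omega_i=2^{\lfloor\log_2\sigma_i\rfloor}\tau_i,\qquad\gamma=1/(6H^2).$$
Each $\omega_i$ lies in the unit ball of $L$.

*Functionals that do not vanish on $L$.* Scale such a $g\in G$ so that its restriction to $L$ has norm one. The sums $\sum_{y\in S_r}\langle g,y\rangle^2$ lie in $[0,1]$ and have average at least $1/H$. Thus at least $R'/(2H)\ge4\alpha N$ of them are at least $1/(2H)$.

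In such a list, the values of $g$ sum to zero, and $\langle g,e_r\rangle\ge0$. If the least value is $-b$, the absolute values sum to at most $2Hb$. Hence $4H^2b^2\ge1/(2H)$, which gives $b\ge2\gamma$. Therefore
$$\langle g,\omega_i\rangle\le-\gamma\quad\text{for at least }4\alpha N\text{ indices }i. \tag{4}$$

*Functionals that vanish on $L$.* No nonzero functional $(a,0)$ vanishes on $L$. Otherwise, at least $R'>\kappa N$ indices would satisfy $\langle a,v_i-v_*\rangle=0$.

The map $(a,b)\mapsto b$ therefore identifies $G\cap L^\perp$ with the intersection of a subspace and $\mathbb R^q_{\ge0}$. Such a cone has at most $2^q$ generators, one for each minimal support. For a generator $g=(a,b)$, the equation $\langle g,\zeta_i\rangle=0$ reads
$$\langle a,v_i-v_*\rangle=\sum_jb_j>0.$$
It defines a hyperplane or the empty set, so at most $\kappa N$ indices satisfy it.

Call an index *exceptional* if it satisfies one of these equations. There are at most $2^d\kappa N=\alpha N$ exceptional indices. Every generator also satisfies $\langle g,\zeta_i\rangle\le\langle g,\tau_i\rangle=0$. Consequently,
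$$\langle g,\zeta_i\rangle<0\quad\text{for all nonexceptional }i\text{ and all }g\in(G\cap L^\perp)\setminus\{0\}. \tag{5}$$

*Selection.* Partition the unit ball of $L$ into at most $(1+12/\gamma)^{2d}\le Q$ cells of diameter at most $\gamma/3$. Call a cell *heavy* if it contains $\omega_i$ for at least $\alpha N/Q$ nonexceptional indices. From each heavy cell, put one such vector $\omega$ into $\Omega$, and let $J_\omega$ be the cell's nonexceptional indices.

At most $2\alpha N$ indices are exceptional or lie outside the heavy cells. For $g$ as in (4), some heavy cell thus contains a vector of value at most $-\gamma$. Such a $g$ exists because $G$ has nonempty interior, so $\Omega$ is nonempty.

A minimizer $\omega$ for this $g$ has value at most $-2\gamma/3$. Every $i\in J_\omega$ then has $\langle g,\omega_i\rangle\le-\gamma/3$, and so $\langle g,\zeta_i\rangle\le\langle g,\tau_i\rangle<0$. All remaining $g$ are covered by (5).

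Finally, divide $\Omega$ by a common power of two so that all its exponents are nonpositive. ∎

**Theorem 4.6.** Every nonempty pool of a convex problem with bounded metrics has a gate system.

*Proof.* While a proper affine subspace of the pool's affine hull contains more than a $\kappa$ fraction of the pool, restrict the pool to that subspace. This happens at most $d$ times and retains at least a $\kappa^d$ fraction. If only one distinct point remains, use it as the only gate.

Otherwise, the remaining pool is spread. Take $\Omega$ from Lemma 4.5. By Lemma 4.4(c), choose $w_{\omega,\ell}\in D$ with
$$2^{k_\ell}\Lambda_\ell(w_{\omega,\ell}-x_\ell)\to\omega.$$
We claim that, for all large $\ell$, all $\omega\in\Omega$ and all $i\in J_\omega$,
$$\hat z_i-w_{\omega,\ell}\in\operatorname{cone}\{w_{\omega,\ell}-w_{\omega',\ell}:\omega'\in\Omega\}-P. \tag{6}$$

Suppose (6) fails infinitely often for some pair $(\omega,i)$. Apply $\Lambda_\ell$ and then Farkas' lemma. We obtain unit vectors $g_\ell\in G$ such that
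$$\langle g_\ell,\Lambda_\ell(w_{\omega,\ell}-w_{\omega',\ell})\rangle\le0\quad\text{for all }\omega',\qquad
\langle g_\ell,\Lambda_\ell(\hat z_i-w_{\omega,\ell})\rangle>0.$$
Let $g$ be a limit point. Multiplying the first inequalities by $2^{k_\ell}$ shows that $\omega$ minimizes $\langle g,\cdot\rangle$ on $\Omega$. Since $k_\ell\to\infty$, we have $\Lambda_\ell(w_{\omega,\ell}-x_\ell)\to0$. The last inequality and Lemma 4.4(a) then give $\langle g,\zeta_i\rangle\ge0$. This contradicts Lemma 4.5.

Fix a large $\ell$. The affine map $(v,s)\mapsto\iota(v)+s$ carries $\sqsubseteq$ to $\le$. By (6), the descendant with lift $w_{\omega,\ell}$ guards $z_i$ for every $i\in J_\omega$. These members form at least a $\kappa^d\alpha/Q=\beta$ fraction of the original pool. ∎

### 4.3 The Algorithm

While the pool is nonempty, the learner performs the following round.

1. Enumerate nonempty lists of at most $Q$ descendants until one is a gate system $W$.
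2. Find a least preferred gate $w$, using $|W|-1$ Compare queries.
3. Propose $w$, and delete every pool member that $w$ guards.

Step 1 makes no queries. Each test of guarding is a linear feasibility problem, and the enumeration terminates by Theorem 4.6. The learner never has to compute the fixed point or the limits used in the proof.

### 4.4 Convergence

**Theorem 4.7.** Consider a convex problem with $d$ bounded metrics and a concave teacher. The gate-guided algorithm settles every pool of size $N$ within $B_d\ln(eN)$ queries, where $B_d=Q/\beta=2^{O(d^2)}$. With a budget of $n$ queries and a suitable random pool, its median quality is at least
$$1-6e^{-n/B_d}.$$

*Proof.* By Lemma 4.2, the running best is at least as good as every deleted member. A round costs at most $Q$ queries and deletes at least a $\beta$ fraction. There are at most $1+\beta^{-1}\ln N$ rounds.

For the second claim, sample $N=\lfloor e^{n/B_d-1}\rfloor$ solutions; the claim is vacuous if $N=0$. Lemma 3.3 and Markov's inequality give median quality at least $1-2/(N+1)\ge1-6e^{-n/B_d}$. ∎

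No learner can replace $B_d$ by $2^{o(d)}$ in this theorem.

**Theorem 4.8.** For $d=3k$, there is a convex problem with bounded metrics with the following property. If an $n$-query randomized learner attains quality above $1-3^{-k}$ with probability at least $1/2$ for every concave teacher, then
$$2n+1\ge\tfrac12(9/8)^{k/2}.$$

*Proof.* Put $a_l=2e_l-\mathbf1\in\mathbb R^3$, and let $Y=\{ta_l:0\le t\le1,\ l=1,2,3\}$. For $l\ne l'$ and $t\ge t'\ge0$, we have $ta_l+t'a_{l'}\le(t-t')a_l$. Hence $A=Y^k$ defines a convex problem. Let $\mu$ be uniform on its $3^k$ corners $(a_{l_1},\dots,a_{l_k})$.

For $\theta\in\{1,2,3\}^k$, define the nondecreasing concave function
$$f_\theta(y)=\min_{|S|>k/2}\Big(\sum_{j\in S}y_{j,\theta_j}+\sum_{j\notin S}\sum_{l=1}^3y_{j,l}\Big).$$
Write the blocks of $y\in A$ as $t_ja_{l_j}$. Say that block $j$ *agrees* if $t_j>0$ and $l_j=\theta_j$. Then
$$f_\theta(y)=-\sum_jt_j+2\min_{|S|>k/2}\ \sum_{j\in S,\ j\text{ agrees}}t_j.$$
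This is positive at the corner indexed by $\theta$. If fewer than $k/2$ blocks agree, it equals $f_0(y):=-\sum_jt_j\le0$.

For fixed $y$ and uniform $\theta$, the number $X$ of agreeing blocks satisfies
$$\Pr[X\ge k/2]\le2^{-k/2}\,\mathbb E2^X\le(8/9)^{k/2}.$$
Fix the learner's randomness and run it against $f_0$. Its queries and output involve at most $2n+1$ points. Except with probability $(2n+1)(8/9)^{k/2}$, each of them has fewer than $k/2$ agreeing blocks. The run against $f_\theta$ is then identical, and its output is strictly worse than a corner. ∎

The same proof applies to the exactly convex problem $\operatorname{conv}A$ if the learner may show and return only Pareto optimal solutions, since these all lie in $A$. A fast learner must therefore be willing to show dominated designs.

## 5 A Near-Optimal Rate with Exact Convexity

Now assume exact convexity. Our second learner keeps a probability vector $\pi$ on the pool and reduces the weights of members that appear inferior. In expectation, a round costs only $O(\log^3(2d))$ queries and flags weight $\Omega(1/d)$.

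### 5.1 Centers and Probes

**Lemma 5.1.** For any positive weights $\pi$, there is an affine subspace $E$ of dimension $k-1$ such that $I=\{i:z_i\in E\}$ has weight at least $k/(d+1)$. If $k\ge2$, there are also Euclidean coordinates on $E$, with origin in the interior of $\operatorname{conv}\{z_i:i\in I\}$, and scalars $\sigma_i>0$, such that the vectors $u_i=\sigma_iz_i$ satisfy
$$|u_i|\le1,\qquad \mathbb E_\nu u_i=0,\qquad \mathbb E_\nu u_iu_i^{\mathsf T}=\mathrm{Id}/k.$$
Here $\nu$ is $\pi$ conditioned on $I$.

*Proof.* Apply Lemma 3.4 to the single vectors $\xi_i=(z_i,1)$, and put $E=\{z:(z,1)\in L\}$. Let $\bar\xi=\mathbb E_\nu[\xi_i/\|\xi_i\|]$, and let $\Pi$ be the orthogonal projection of $L$ onto $\bar\xi^\perp$.

The last coordinate of $\bar\xi$ is positive, so $z\mapsto\Pi(z,1)$ is an affine bijection from $E$ to $\bar\xi^\perp$. Use it as the coordinate map, and take $\sigma_i=1/\|\xi_i\|$. The three displayed properties follow by projection. The origin is a strictly positive convex combination of points spanning $E$, so it is interior to their hull. ∎

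Call $y\in E$ a *top point* if $y\gtrsim z$ for all $z\in E$. To *probe* a direction $r$ at $y$ with step $h$, compare both $y+hr$ and $y-hr$ with $y$. A sign *succeeds* if the corresponding point is $\gtrsim y$.

**Lemma 5.2.**

(a) If $y$ is not a top point, there is $g\ne0$ such that $\langle g,z-y\rangle\ge0$ for all $z\in E$ with $z\gtrsim y$.

(b) Fix a ball in $E$, finitely many directions, and $\delta>0$. For all sufficiently small $h$, independently of the teacher, a uniform point $y$ of the ball has the following property with probability at least $1-\delta$. In every probe at least one sign succeeds, and both succeed if $y$ is a top point.

*Proof.* (a) Let $U=\{z\in E:z\gtrsim y\}$, and choose $z'\in E$ with $z'\succ y$. If $y$ were interior to $U$, it would be a proper mixture of $z'$ and a point of $U$, contradicting (1). Hence the convex set $U$ has a supporting hyperplane at $y$.

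(b) Fix a line parallel to $r$. Suppose neither sign succeeds at $y$, and neither succeeds at $y'=y+sr$, where $s\ge h$. The points $y+hr$ and $y'-hr$ lie on $[y,y']$, so both are at least as good as the worse endpoint. This is a contradiction. The points at which neither sign succeeds therefore occupy length at most $h|r|$ on the line.

The top points on the line form an interval. Those at which some sign fails occupy length at most $2h|r|$. Apply Fubini's theorem and a union bound over the directions. ∎

### 5.2 The Algorithm

Put $J=\lceil\log_2(C_0d)\rceil$ and $\delta=2^{-J}$. The absolute constants $C_1,C_2,C_3$ below do not depend on $C_0$, which is chosen last and sufficiently large.

Start with uniform $\pi$. Each round applies Lemma 5.1 and produces a set $F$ of *flagged* indices. The learner then halves their weights and renormalizes.

If $k=1$, propose the single point of $E$ and flag $I$. Otherwise, define the norm $\|f\|_\nu=\mathbb E_\nu|\langle f,u_i\rangle|$ and proceed as follows.

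1. **Propose.** Choose $\rho>0$ so that the ball of radius $2\rho$ about the origin lies in $\operatorname{conv}\{z_i:i\in I\}$, and $\rho\sigma_i\le\delta^3$ for all $i\in I$. Draw $y$ uniformly from the ball of radius $\rho$ and propose it.

2. **Choose directions.** Independently, draw $j\in\{1,\dots,J\}$, giving probability $2^{-j}$ to each $j<J$ and $2^{1-J}$ to $J$. Put $t=C_1J2^j$, with $C_1$ an integer. Draw independent standard Gaussian vectors $r_0,\dots,r_{2t}$ in $E$. Choose $h$, without reference to $y$, by applying Lemma 5.2(b) to $r_0$ and all $r_a-br_0$ with $1\le a\le2t$, $b\in\delta^2\mathbb Z$ and $|b|\le\delta^{-2}$. Take it small enough that all probes stay in the ball of radius $2\rho$.

3. **Measure.** Probe $r_0$. If both signs succeed, flag $I$ and end the round. If just one succeeds, orient $r_0$ so that this sign is positive. For each $a\ge1$, bisect $[-\delta^{-2},\delta^{-2}]$ down to length $\delta^2$. At a midpoint $b$, probe $r_a-br_0$, and keep the upper half exactly when the positive sign succeeds. Let $b_a$ be the final left endpoint. If neither sign succeeds in some probe, end the round with $F=\emptyset$.

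4. **Flag.** Let $\hat g$ minimize $\|\cdot\|_\nu$ subject to $|\langle\hat g,r_a\rangle-b_a|\le\delta^2$ for $1\le a\le t$. If this is infeasible, flag nothing. Otherwise, with averages taken over $t<a\le2t$, put
$$c_a=b_a-\langle\hat g,r_a\rangle,\qquad \tilde g=\hat g+\operatorname{avg}(c_ar_a),\qquad \Delta=2^{-j/2}\sqrt{\operatorname{avg}c_a^2}+3\delta^2.$$
Flag each $i\in I$ with $\langle\tilde g,u_i\rangle<-\Delta-\delta^2$.

Every queried point is a solution, by exact convexity.

### 5.3 Convergence

We use the following form of the $M^*$ bound [7, §5]. If $T$ is a bounded set containing zero, $\epsilon\ge0$, and $r,r_1,\dots,r_t$ are independent standard Gaussian vectors, then
$$\mathbb E\sup\Big\{|f|:f\in T,\ \max_{a\le t}|\langle f,r_a\rangle|\le\epsilon\Big\}\le C\Big(t^{-1/2}\,\mathbb E\sup_{f\in T}|\langle f,r\rangle|+\epsilon\Big), \tag{7}$$
where $C$ is an absolute constant.

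**Lemma 5.3.** There is $\beta'=\Omega(1/d)$ such that, for every $\pi$, a round makes $O(J^3)$ queries in expectation and satisfies
$$\mathbb E\,\pi(F)\ge\beta',\qquad \Pr[i\in F\text{ and }z_i\succ y]\le\beta'/4\quad\text{for every }i.$$
Here $y$ is the proposed point.

*Proof.* If $k=1$, the round flags weight at least $1/(d+1)$ without error. Assume $k\ge2$. A round makes $O(tJ)$ queries and $\mathbb E2^j=J+1$, which gives the query bound.

*An ideal round.* If $y$ is a top point, the ideal round flags $I$. Otherwise, fix a vector $g$ from Lemma 5.2(a), depending only on $y$. Orient $r_0$ and rescale $g$ positively so that $\langle g,r_0\rangle=1$. Then $1/|g|$ is the absolute value of a standard normal variable. Except with probability $2\delta$,
$$\delta\le|g|\le1/\delta. \tag{8}$$
If (8) fails, the ideal round flags nothing. If it holds, the ideal round performs step 4 with $b_a$ equal to $\langle g,r_a\rangle$ rounded down to a multiple of $\delta^2$.

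Under (8), some $|\langle g,r_a\rangle|$ reaches $\delta^{-2}$ with probability at most $4te^{-1/(2\delta^2)}\le\delta$. Almost surely, no probe direction is orthogonal to $g$. By Lemma 5.2(a), a successful sign is then the sign of the direction's inner product with $g$. Together with Lemma 5.2(b), this shows that the actual and ideal rounds agree except with probability $4\delta$.

We now analyze the ideal round. Condition on $j$, on a point $y$ that is not top, and on an $r_0$ satisfying (8).

*The first estimate.* Lemma 5.1 gives $|f|^2/k=\mathbb E_\nu\langle f,u_i\rangle^2\le|f|\,\|f\|_\nu$, so
$$|f|\le k\|f\|_\nu. \tag{9}$$
It also gives $\langle f,r\rangle=k\,\mathbb E_\nu\langle f,u_i\rangle\langle r,u_i\rangle$. With $b=\sqrt{2\ln k}$, we obtain
$$|\langle f,r\rangle|\le kb\|f\|_\nu+k^2\|f\|_\nu\,\mathbb E_\nu\big(|\langle r,u_i\rangle|-b\big)_+.$$
The Gaussian expectation of each positive part is at most $e^{-b^2/2}=1/k$. Hence
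$$\mathbb E\sup_{\|f\|_\nu\le1}|\langle f,r\rangle|\le k(b+1).$$

Put $e=g-\hat g$. Since $g$ is feasible in step 4, we have $\|e\|_\nu\le2\|g\|_\nu$ and $|\langle e,r_a\rangle|\le2\delta^2$ for $1\le a\le t$. Using (7), $\ln k\le J$ and Markov's inequality, we get, with probability at least $3/4$,
$$|e|\le C_2\big(2^{-j/2}k\|g\|_\nu+\delta^2\big). \tag{10}$$

*The second estimate.* The last $t$ Gaussian vectors are independent of $e$. Fix $i\in I$. For sufficiently large $C_1$, Bernstein's inequality for products of Gaussians shows that all of the following hold with probability at least $1-\delta$:
$$\big|\operatorname{avg}\big(\langle e,r_a\rangle\langle u_i,r_a\rangle\big)-\langle e,u_i\rangle\big|\le\tfrac12\,2^{-j/2}|e|,$$
$$\operatorname{avg}\langle u_i,r_a\rangle^2\le4,\qquad \tfrac12|e|\le\sqrt{\operatorname{avg}\langle e,r_a\rangle^2}\le2|e|.$$
Since $|c_a-\langle e,r_a\rangle|\le\delta^2$, these imply
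$$|\langle\tilde g-g,u_i\rangle|\le\Delta\le2\cdot2^{-j/2}|e|+4\delta^2. \tag{11}$$

*False flags.* If $z_i\succ y$, then
$$\langle g,u_i\rangle\ge\sigma_i\langle g,y\rangle\ge-\delta^3|g|\ge-\delta^2.$$
So $i$ is not flagged when (11) holds. No false flag is possible when $y$ is a top point. The actual round therefore flags $i$ falsely with probability at most $5\delta$.

*Progress.* By (8) and (9), $\delta^2\le2^{-j}k\|g\|_\nu$. Thus (10) and (11) imply
$$2\Delta+\delta^2<\theta_j:=C_3\,2^{-j}k\|g\|_\nu$$
for a suitable $C_3\ge1$. Put $X_i=\max(0,-\langle g,u_i\rangle)$. If $X_i\ge\theta_j$, then $i$ is flagged with probability at least $3/4-\delta\ge1/2$.

Now average over $j$. By (9), $X_i\le\theta_0$. If $X_i\ge\theta_J$, the least $j\ge1$ with $\theta_j\le X_i$ satisfies $X_i\le2\theta_j$. This $j$ is drawn with probability at least $X_i/(2C_3k\|g\|_\nu)$.

Since $\mathbb E_\nu u_i=0$, we have $\mathbb E_\nu X_i=\|g\|_\nu/2$. For large $C_0$, we also have $\theta_J\le\|g\|_\nu/4$. The expected flagged $\nu$-weight is therefore at least
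$$\frac{\mathbb E_\nu X_i-\theta_J}{4C_3k\|g\|_\nu}\ge\frac1{16C_3k}.$$
This bound also holds at top points, where the ideal round flags all of $I$.

Removing the conditioning and returning to the actual round gives
$$\mathbb E\,\nu(F)\ge\frac1{16C_3k}-6\delta\ge\frac1{32C_3k}.$$
Take $\beta'=1/(32C_3(d+1))$, and choose $C_0$ large enough that also $5\delta\le\beta'/4$. ∎

**Theorem 5.4.** Consider an exactly convex problem with $d$ metrics and a concave teacher. For some $B'_d=O(d\log^3(2d))$, the algorithm settles any pool of size $N$ within $B'_d\ln(eN)$ queries with probability at least $7/8$. With a budget of $n$ queries and a suitable random pool, its quality is at least
$$1-22e^{-n/B'_d}$$
with probability at least $3/4$, and hence in median.

*Proof.* Fix a best pool member $z_{i^*}$. Let $\Phi=1+\ln(1/\pi_{i^*})$ until the pool is settled, and $\Phi=0$ afterwards. In any round that starts before the pool is settled, the change in $\Phi$ is at most
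$$-\pi(F)/2+(\ln2)\,\mathbf1[i^*\in F\text{ and }z_{i^*}\succ y].$$
This includes the settling round, in which $\Phi$ drops by at least one.

By Lemma 5.3, the conditional expected change is at most $-\beta'/4$. Since $\Phi\ge0$ and initially $\Phi=\ln(eN)$, the expected number of these rounds is at most $4\ln(eN)/\beta'$. Each has conditional expected cost $O(J^3)$. Markov's inequality proves the first claim.

For the second, sample $N=\lfloor e^{n/B'_d-1}\rfloor$ solutions; again the claim is vacuous if $N=0$. By Lemma 3.3, the best of them has quality at least $1-8/(N+1)$ with probability at least $7/8$. A union bound finishes the proof. ∎

Only the factor $\log^3(2d)$ can be improved.

**Theorem 5.5.** There is an absolute constant $c>0$ such that, for $d\ge2$ and $0<\varepsilon\le cd^{-4}$, some exactly convex problem has the following property. Every randomized learner that attains quality at least $1-\varepsilon$ with probability at least $1/2$ for every concave teacher needs $\Omega(d\log(1/\varepsilon))$ queries.

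*Proof.* Put $k=\lfloor d/2\rfloor$ and $m=\lceil1/(k\varepsilon)\rceil-1$. If $d$ is odd, make one metric constant. Let $A$ be the simplex of nonnegative vectors $(a_j,b_j)_{j\le k}$ with $\sum_j\lambda_j=1$, where $\lambda_j=a_j+b_j$. Let $\mu$ be uniform on the $km$ points that have $\lambda_j=1$ and $a_j\in\{1/m,\dots,1\}$ for some $j$. Each has mass greater than $\varepsilon$.

For $\theta\in\{1/m,\dots,1\}^k$, let
$$f_\theta=-\sum_j\max\{|a_j-\theta_j\lambda_j|,\ \lambda_j/(2m)\}.$$
Obtain $f_{\theta,j}$ by replacing the $j$th maximum with $|a_j-\theta_j\lambda_j|$. These functions are concave. Adding $\sum_j\lambda_j$ makes them nondecreasing without changing their rankings on $A$.

Say that a point *hits* block $j$ if $|a_j-\theta_j\lambda_j|<\lambda_j/(2m)$. A given point hits block $j$ for at most one value of $\theta_j$. At a point that does not hit it, $f_{\theta,j}=f_\theta<0$, whereas $f_{\theta,j}=0$ at one atom of $\mu$. Thus a deterministic learner can succeed against $f_{\theta,j}$ only if its run against $f_\theta$, including its output, hits block $j$.

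There are at most $3^n$ answer sequences, and each determines at most $2n+1$ points. Suppose $n\le(k/20)\ln m$. For small $c$, we have $m\ge k^3/c$ and $2n+1\le\sqrt m$. For uniform $\theta$, the run hits at least $k/4$ blocks with probability at most
$$3^n2^k\Big(\frac{2n+1}{m}\Big)^{k/4}\le\big(2m^{-0.07}\big)^k<\frac14.$$
The success probability for uniform $(\theta,j)$ is then below $1/2$. Averaging over the learner's randomness extends this to randomized learners. Finally, $\ln m=\Omega(\log(1/\varepsilon))$. ∎

## 6 Related Work

**Comparative synthesis.** The query model, the quality measure and convexity through domination are due to Wang et al. [1]. Passing from the best of a random pool to quality also follows their analysis. We know of no earlier result giving linear convergence of quality for general concave teachers and arbitrary distributions with more than two metrics.

**Interactive multiobjective optimization.** Korhonen, Wallenius and Zionts [6] introduced cone elimination for quasiconcave value functions. Nasrabadi et al. [8] survey the subsequent literature. Lemma 4.2 is their rule. Theorem 4.6 adds a worst-case guarantee that boundedly many attainable gates always eliminate a fixed fraction of the pool.

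**Optimization by comparison.** Cutting with cones derived from function values goes back to Nemirovski and Yudin [9] and Protasov [10]. Comparison oracles for smooth convex objectives are studied in [11, 12, 13]. Scheinberg and Xiong [14] work directly with preference relations. Under a regularity condition, they estimate normals using $O(d\log(d/\epsilon))$ comparisons, and under further convexity and growth conditions they bound a level-set distance. These results measure numerical or geometric error. Our bounds concern rank and have no regularity parameter.

**Active learning.** Kane, Lovett and Moran [4] applied radial isotropy to point location. Hopkins, Kane, Lovett and Mahajan [5] label $N$ points by an unknown halfspace using $O(d\log^2d\log N)$ linear queries, with constant error probability. Section 5 borrows three ideas from [5]: bisection against a reference vector, spending queries in proportion to the weight classified, and multiplicative reweighting. In our problem the halfspace changes with the proposed point, and only one of its sides can be discarded. Lemmas 5.1–5.3 handle these differences. The estimator $\hat g$ is the standard norm-minimization estimator described in [7].

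## 7 Conclusions

Linear convergence in comparative synthesis holds for every fixed number of bounded metrics when the problem is convex and the teacher is concave. The dependence on the number of metrics is determined by the kind of convexity. It is nearly linear when mixtures are attainable, and at least exponential when they can only be dominated.

Two quantitative gaps remain: the factor $\log^3d$ in the first case, and the gap between $2^{\Omega(d)}$ and $2^{O(d^2)}$ in the second. Both learners may compare very similar designs, so teachers with limited resolution would need a separate analysis.
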